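# Three-interval localization and sharp eigenvalue estimates for the saddle–point matrices of Poisson control on a uniform mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scaled saddle–point matrices of the distributed Poisson control problem on the unit square, discretized by linear finite elements on a uniform mesh of size $h$. Durastante and Furci found their $3\times3$ spectral symbol. Such a distribution result gives no rate and allows a vanishing fraction of outliers. We replace it with estimates for every eigenvalue. For each regularization parameter $\alpha>0$ and all $h$ below an explicit threshold, each third of the spectrum lies in the range of one eigenvalue function of the symbol. For fixed $\alpha$, all eigenvalues are within $O(h)$ of the sorted samples of the symbol. For $0<\alpha\le1$, the $k$th eigenvalue from either end of any of the three intervals is approximated with error $O(h^2\sqrt k)$, uniformly in $\alpha$. No better bound of the form $h^ak^b$, $b\ge0$, holds over the whole spectrum. We also correct the domain in the original distribution theorem.

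**Key words.** Saddle–point matrices, optimal control, block Toeplitz matrices, outliers, spectral symbol.

## 1. Introduction

Discretizing an optimization problem with a differential constraint produces a symmetric indefinite matrix of saddle–point type, whose eigenvalues govern the behavior of Krylov solvers. The model case is

$$
\min_{y,u}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\quad\text{subject to}\quad -\nabla^2y=u+z\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\tag{1.1}
$$

with $\Omega=(0,1)^2$ and $\alpha>0$. Linear elements on a uniform mesh of size $h=1/(n+1)$ give, after scaling, a matrix $\mathcal A_N$ of order $N=3n^2$.

The general bounds of Rusten and Winther [7], and those of Bradley and Greif [3, Theorem 1] for double saddle–point matrices, enclose the spectrum in one negative and one positive interval. Durastante and Furci [4, Theorem 5] used the Toeplitz structure of the blocks, together with Tilli's theorem [9], to show that the eigenvalues of $\{\mathcal A_N\}_N$ are distributed as a $3\times3$ function $\mathbf f$. This identifies three intervals, the ranges of the eigenvalue functions of $\mathbf f$, which contain all but $o(N)$ eigenvalues. A full inclusion is stated in [4, Proposition 1], but the experiments of that paper display outliers. We explain the discrepancy in Section 4.

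Bogoya, Böttcher, Grudsky and Maximenko [2] showed how to pass from distribution to uniform convergence of the eigenvalues for scalar Toeplitz matrices. Zhu and Wakin [10] obtained a rate for banded ones by comparison with circulants. For matrix-valued symbols, Barbarino et al. [1, Theorem 2.3] prove uniform convergence without a rate, *assuming* that the eigenvalues split into groups lying asymptotically in the individual ranges. This assumption is a real obstacle. The classical localization for block Toeplitz matrices [8] controls the two extreme eigenvalues, and the gaps need not be empty. For example, $\left[\begin{smallmatrix}0&e^{\iota\theta}\\ e^{-\iota\theta}&0\end{smallmatrix}\right]$, where $\iota^2=-1$, has eigenvalues $\pm1$ and generates singular Toeplitz matrices.

We prove the following results for $\mathcal A_N$.

- For every $\alpha>0$ and every $n$, each third of the spectrum lies within $h^4$ of its interval. It lies inside that interval once $h$ is below an explicit threshold. For $\alpha\le1$ the condition $h^2\le\alpha/10$ suffices (Theorem 1).
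- For every fixed $\alpha>0$, the sorted samples of the symbol approximate all eigenvalues with error $O(h)$. For $0<\alpha\le1$, the error at the $k$th eigenvalue from an end of an interval is $O(h^2\sqrt k)$, with an absolute constant. In the middle interval it is $O(\alpha h^2\sqrt k)+h^4$ (Theorem 2).
- For $0<\alpha\le1$, the maximal error has exact order $h$. For even $n$, the error at the largest eigenvalue has exact order $h^2$ (Proposition 4).

Section 2 defines the matrices and their symbol, and Section 3 contains the spectral analysis. Section 4 proves sharpness and compares the results with [4]. Section 5 gives conclusions.

## 2. From the control problem to the sequence $\{\mathcal A_N\}_N$

Divide $\Omega$ into squares of side $h$ and cut each along the diagonal in direction $(1,1)$. On the $n^2$ interior nodes, linear elements have stiffness matrix $K$ and mass matrix $h^2M$. Here $K$ and $M$ are the positive definite two-level Toeplitz matrices generated on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ by

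$$
\kappa(\theta)=4-2\cos\theta_1-2\cos\theta_2,\qquad
m(\theta)=\frac12+\frac{\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)}6 .
$$

For scalars, or for Hermitian matrices of equal order, put

$$
F(x,y)=\begin{bmatrix}0&0&x\\0&\alpha y&-y\\x&-y&0\end{bmatrix}.
$$

With the diagonal scaling of [4], the matrix of the optimality system of (1.1) is

$$
\mathcal A_N=\begin{bmatrix}h^4M&O&K\\O&\alpha M&-M\\K&-M&O\end{bmatrix}
=\mathcal T_N+\operatorname{diag}(h^4M,O,O),\qquad \mathcal T_N=F(K,M).
$$

Its symbol is $\mathbf f=F(\kappa,m)$.

Eigenvalues $\lambda_j(\cdot)$ are listed in nondecreasing order, and we write $\tau_j=\lambda_j(\mathcal T_N)$. Since $0\prec M\preceq I$,

$$
0\le\lambda_j(\mathcal A_N)-\tau_j\le h^4. \tag{2.1}
$$

Let $\mu_1\le\mu_2\le\mu_3$ be the eigenvalues of the $3\times3$ matrix $F(x,y)$. For $i=1,2,3$ define

$$
g_i=\mu_i(\kappa,m),\qquad I_i=g_i(\mathbb T^2)=[a_i,b_i],\qquad J_i=\{(i-1)n^2+1,\dots,in^2\}.
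$$

Let $\mathcal G_q\subset\mathbb T^2$ be the grid of the $q^2$ points whose coordinates are multiples of $2\pi/q$. We denote by $\gamma_1\le\dots\le\gamma_N$ the samples $g_i(\theta)$, for $i=1,2,3$ and $\theta\in\mathcal G_n$.

## 3. Spectral analysis of the saddle–point matrices

We address three questions. The first combines two of those posed in [4].

- *Q1.* Do the intervals $I_i$ contain the whole spectrum, and how is it divided among them?
- *Q2.* How accurately does the symbol count the eigenvalues below a given level?
- *Q3.* How far is each eigenvalue from the corresponding sample?

Sections 3.1 and 3.2 collect the tools, and Sections 3.3–3.5 answer the questions in order.

### 3.1. Background and definitions

The letters $c,C$ denote positive absolute constants, which may change from line to line. A scalar added to a matrix stands for a multiple of the identity. We write $|E|$ for the normalized measure of $E\subset\mathbb T^2$, and set $\rho_i(t)=|\{g_i\le t\}|$. All squares have sides parallel to the axes.

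For a Hermitian matrix $H$, let $\operatorname{pos}(H)$ be the number of its positive eigenvalues. This number is invariant under congruence and monotone for $\preceq$. A perturbation of rank $r$ changes it by at most $r$. We use Haynsworth's inertia formula [6] in the following form: if $H$ and a principal submatrix $H_0$ are invertible, then $\operatorname{pos}(H)-\operatorname{pos}(H_0)$ is the number of positive eigenvalues of the complementary principal submatrix of $H^{-1}$.

**Definition 1.** Let $\mathbf a$ be a real or Hermitian matrix-valued function on $\mathbb T^2$. The circulant $\mathsf C(\mathbf a)$ acts on vector-valued functions on $\mathbb Z_{n+1}^2$ by

$$
e^{\iota\langle\theta,\cdot\rangle}v\longmapsto e^{\iota\langle\theta,\cdot\rangle}\mathbf a(\theta)v,\qquad\theta\in\mathcal G_{n+1}.
$$

Its principal submatrix on the sites $\{1,\dots,n\}^2$ is $\mathsf T(\mathbf a)$. We set

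$$
D(\mathbf a)=\operatorname{pos}\mathsf C(\mathbf a)-\operatorname{pos}\mathsf T(\mathbf a).
$$

The map $\mathsf T$ is linear, maps $I$ to $I$, and preserves both $\preceq$ and $\prec$. For trigonometric polynomials of degree at most one in each variable, it gives the usual Toeplitz matrix. In particular $\mathsf T(\kappa)=K$, $\mathsf T(m)=M$ and $\mathsf T(\mathbf f)=\mathcal T_N$.

Since $2n+1$ sites are deleted, a $3\times3$ function satisfies $0\le D(\mathbf a)\le3(2n+1)$. The next lemma localizes this bound in frequency. Writing a difference of counting functions as the inertia of a boundary operator is an idea familiar from Friedlander [5].

**Lemma 1.** *If two Hermitian $3\times3$ functions $\mathbf a,\mathbf b$ agree outside the union of two squares of side $r$, then $|D(\mathbf a)-D(\mathbf b)|\le C(1+nr)$.*

*Proof.* Subtract a sufficiently small positive constant from both functions. This leaves the four values of $\operatorname{pos}$ unchanged and makes the four matrices invertible. Let $\Gamma$ denote restriction to the two deleted lines $j_1=0$ and $j_2=0$. Haynsworth's formula gives

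$$
D(\mathbf a)=\operatorname{pos}\big(\Gamma\,\mathsf C(\mathbf a^{-1})\,\Gamma^*\big),
$$

and likewise for $\mathbf b$.

The range of $\mathsf C(\mathbf a^{-1}-\mathbf b^{-1})$ is spanned by waves $e^{\iota\langle\theta,\cdot\rangle}v$ with $\theta$ a grid point in the two squares. On the line $j_2=0$ such a wave depends only on $\theta_1$ and $v$. On the line $j_1=0$ it depends only on $\theta_2$ and $v$. Each coordinate of $\theta$ takes at most $C(1+nr)$ values. Hence $\Gamma\,\mathsf C(\mathbf a^{-1}-\mathbf b^{-1})\,\Gamma^*$ has rank at most $C(1+nr)$. ∎

**Lemma 2.** *Let $g$ be a nonconstant real-analytic function on $\mathbb T^2$, with range $[a,b]$ and Hessian of norm at most $L$. Then $\rho(t)=|\{g\le t\}|$ is continuous, and*

$$
\rho(t')-\rho(t)\ge c\,(t'-t)/L\qquad(a\le t\le t'\le b).
$$

*Proof.* The level sets have measure zero, so $\rho$ is continuous. Fix a regular value $t\in(a,b)$ and put $\delta=\min(t-a,b-t)$. Taylor's formula at the extrema gives $b-a\le CL$ and $\min(\rho(t),1-\rho(t))\ge c\delta/L$. By the isoperimetric inequality on the torus, the curve $\{g=t\}$ has length at least $c\sqrt{\delta/L}$.

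On this curve, Taylor's formula with the increments $\pm\nabla g/L$ gives $|\nabla g|^2\le2L\delta$. Thus $\int_{\{g=t\}}|\nabla g|^{-1}\ge c/L$. Almost every value is regular, and the coarea formula finishes the proof. ∎

### 3.2. The range and the eigenvalues of the symbol

Put $\zeta=(e^{\iota\theta_1}+e^{-\iota\theta_2})/2$ and $\ell=2-2\cos(\theta_1+\theta_2)$. Then

$$
\kappa=4-4\operatorname{Re}\zeta,\qquad 3m=1+\operatorname{Re}\zeta+|\zeta|^2,\qquad \ell=12-\kappa-12m=4(1-|\zeta|^2).
$$

The function $\zeta$ maps $\mathbb T^2$ onto the closed unit disc. The preimages of $\zeta\ne0$ are

$$
(\theta_1,\theta_2)=(\arg\zeta,-\arg\zeta)\pm(\arccos|\zeta|,\arccos|\zeta|). \tag{3.1}
$$

The range $R$ of $(\kappa,m)$ is therefore an affine image of $\{(u,v):u^2\le v\le1\}$. In particular, $R$ is **convex**. It is bounded by a parabolic arc and by the chord from $(0,1)$ to $(8,\frac13)$. Explicitly,

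$$
R=\{(x,y):\ 12-x-12y\ge0,\ \ p_\beta(x,y)\ge0\text{ for all }\beta\in[-1,1]\}, \tag{3.2}
$$

where

$$
p_\beta(x,y)=3y+\tfrac x4-2-2\beta\big(1-\tfrac x4\big)+\beta^2,\qquad p_\beta(\kappa,m)=|\zeta-\beta|^2,\qquad |p_\beta(0,0)|\le3 .
$$

On $R$ we have $0\le x\le8$ and $\frac14\le y\le1$. The choices $\beta=\pm1$ give

$$
x/4+y\ge1,\qquad x\le4+12y. \tag{3.3}
$$

So $R$ lies in the triangle $\Delta$ with vertices $(0,1)$, $(8,\frac13)$, $(4,0)$.

The functions $\mu_i$ are positively homogeneous of degree one and even in $x$. Moreover $\mu_1$ is concave and $\mu_3$ is convex. For $y>0$ and $\alpha\ge0$ the eigenvalues are simple, hence analytic in $(\alpha,x,y)$. Indeed, for $x\ne0$ a permutation makes $F$ an irreducible tridiagonal matrix, and for $x=0$ the eigenvalues are $0$ and $y(\alpha\pm\sqrt{\alpha^2+4})/2$. Interlacing and monotonicity in $\alpha$ give, on $R$,

$$
\mu_1\le\min\{-x,\mu_1(0,y)\}<0,\qquad\mu_3\ge\sqrt{x^2+y^2}. \tag{3.4}
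$$

The characteristic polynomial is

$$
\det(t-F(x,y))=(\alpha y-t)(x^2-t^2)-ty^2 .
$$

For $x,y,\alpha>0$ it is positive at $0$ and negative at $\alpha y$, so $0<\mu_2<\alpha y<\mu_3$. Since $\mu_2(0,1)=0$, we have $a_2=0$. Homogeneity shows that no $g_i$ is constant. For $t>0$ and $(x,y)\in R$, the sign of the characteristic polynomial gives

$$
\mu_2(x,y)\ge t\iff \alpha y>t\ \text{ and }\ x^2\ge\phi_t(y):=t^2+\frac{ty^2}{\alpha y-t}, \tag{3.5}
$$

with $\mu_2=t$ corresponding to $x^2=\phi_t(y)$. In particular, $\mu_2$ increases strictly with $x$. On $\alpha y>t$ the function $\phi_t$ is convex, and

$$
\phi_t'(y)=\frac t\alpha\Big(1-\frac{t^2}{(\alpha y-t)^2}\Big)<y. \tag{3.6}
$$

Convexity of $R$ gives a supporting inequality at each extremum. For $i=1,3$, choose a minimizer of $|\mu_i|$ on $R$, and let $v_i$ be a real unit eigenvector for $\mu_i$ at that point. The linear function $\omega_i(x,y)=v_i^TF(x,y)v_i$ has the same value and gradient there as $\mu_i$. Hence

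$$
\omega_1\le b_1,\qquad\omega_3\ge a_3\qquad\text{on }R. \tag{3.7}
$$

Choose also a maximizer $(x_*,y_*)$ of $\mu_2$ on $R$. By (3.5), $x^2-\phi_{b_2}(y)$ vanishes there and is nonpositive at nearby points of $R$. Hence

$$
x\le x_*+\sigma(y-y_*)\quad\text{on }R,\qquad\sigma=\frac{\phi_{b_2}'(y_*)}{2x_*}. \tag{3.8}
$$

**Lemma 3.** *Let $0<\alpha\le1$, and put $w_1=w_3=1$, $w_2=\alpha$.*

*(a) $b_1\le-\frac12$ and $0.7\alpha<b_2<a_3-\frac1{25}$.*

*(b) $x_*=12(1-y_*)$, $\ 0.7<y_*\le\frac{12}{13}$, and $\sigma=-12$.*

*(c) The Hessian of $g_i$ has norm at most $Cw_i$, and $g_2\le C\alpha\kappa^2$.*

*(d) Both $g_1-a_1$ and $b_3-g_3$ are at least $(8-\kappa)/2$.*

*(e) There are an absolute constant $\beta_0<1$ and numbers $\beta_1,\beta_3\in[\frac12,\beta_0]$ such that*

$$
b_1-\omega_1(\kappa,m)\ge\tfrac16|\zeta-\beta_1|^2,\qquad\omega_3(\kappa,m)-a_3\ge\tfrac16|\zeta-\beta_3|^2 .
$$

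*Proof.* (a), (b). The point $(2.4,0.8)$ lies on the chord, and $\phi_{0.7\alpha}(0.8)\le4.97<2.4^2$. Thus $b_2>0.7\alpha$, and so $y_*>0.7$. Since $\mu_2$ increases strictly with $x$, the maximizer lies on the chord. From $\alpha y_*-b_2<b_2$ and $x_*^2=\phi_{b_2}(y_*)$ we get $x_*\ge y_*$, that is, $y_*\le\frac{12}{13}$. The maximizer is therefore interior to the chord, which forces $\sigma=-12$.

By (3.3) and (3.4),

$$
a_3\ge\tfrac4{\sqrt{17}}>\tfrac{12}{13}+\tfrac1{25}>b_2+\tfrac1{25}.
$$

At each point of $R$, either $x\ge\frac12$ or $y\ge\frac78$. Since $\mu_1(0,y)\le-0.6y$, (3.4) gives $b_1\le-\frac12$.

(c) The functions $g_1,g_3$ are smooth and nonzero on the compact set of pairs $(\alpha,\theta)\in[0,1]\times\mathbb T^2$. The determinant of $\mathbf f$ gives $g_2=-\alpha\kappa^2m/(g_1g_3)$.

(d) At $(0,1)$ and $(4,0)$ the convex functions $-\mu_1$ and $\mu_3$ are at most $4$, whereas $-a_1,b_3\ge8$. The barycentric coordinates of $(\kappa,m)\in\Delta$ at these two vertices sum to at least $1-\kappa/8$. Convexity gives the claim.

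(e) Let $i\in\{1,3\}$, and allow $\alpha\in[0,1]$. A point of $R$ off the parabolic arc stays in $R$ when multiplied by a number slightly smaller than one. By homogeneity, every minimizer of $|\mu_i|$ lies on the arc. It satisfies $x\le|\mu_i(0,1)|<2$ by (3.4). It is not $(0,1)$, because the gradient of $|\mu_i|$ there is $(0,|\mu_i(0,1)|)$, so the function decreases along the chord.

Thus $\beta_i=1-x/4\in[\frac12,1)$. The set of pairs consisting of an $\alpha\in[0,1]$ and a corresponding minimizer is compact. Hence $\beta_i\le\beta_0<1$ uniformly.

The only supporting line of $R$ at the minimizer is $p_{\beta_i}=0$. By (3.7), $b_1-\omega_1$ and $\omega_3-a_3$ are nonnegative multiples of $p_{\beta_1}$ and $p_{\beta_3}$, respectively. Evaluation at the origin shows that the multipliers are at least $|b_1|/3$ and $a_3/3$. Both are at least $\frac16$. ∎

### 3.3. Localization in three intervals

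The difficult endpoint is $b_2$, because the middle eigenvalue lacks the convexity properties of the other two, and $K$ and $M$ do not commute. The next lemma reduces the matrix problem to scalar inequalities. Define

$$
\begin{aligned}
U_t(y)&=t(y^2+\alpha ty-t^2)-x_*^2(\alpha y-t),\\
V_t(y)&=t(y^2+\alpha ty-t^2)+x_*^2(\alpha y-t),\\
P_t(y,u)&=x_*U_t(y)-uV_t(y).
\end{aligned}
$$

**Lemma 4.** *Let $X,Y$ be positive definite of order $\nu$, let $t>0$, and put $H=F(X,Y)-t$. Let $\chi,u$ be real functions on the spectrum of $Y$.*

*(a) If $\alpha Y\succ t$ and $X^2\succ\phi_t(Y)$, then $\operatorname{pos}H=2\nu$.*

*(b) If $X^2\preceq\chi(Y)$, and $\chi(y)\le\phi_t(y)$ at every eigenvalue $y>t/\alpha$ of $Y$, then $\operatorname{pos}H\le\nu$.*

*(c) If $X\preceq x_*+u(Y)$, and $P_t(y,u(y))\ge0$ at every eigenvalue $y$ of $Y$, then $\operatorname{pos}H\le\nu$.*

*Proof.* Eliminating the first diagonal block $-tI$ gives

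$$
\operatorname{pos}H=\operatorname{pos}\begin{bmatrix}\alpha Y-t&-Y\\-Y&X^2/t-t\end{bmatrix}.
$$

Under (a), the first block here and its Schur complement $(X^2-\phi_t(Y))/t$ are positive definite.

Under (b), replace $X^2$ by $\chi(Y)$ and diagonalize $Y$. We obtain $\nu$ blocks of order two. None is positive definite, since that would require $\alpha y>t$ and $\chi(y)>\phi_t(y)$.

For (c), put $\psi=x_*+u$, which is positive on the spectrum of $Y$. Since $(X^{-1}-x_*^{-1})^2\succeq0$ and inversion reverses the order,

$$
X^{-2}\succeq\frac2{x_*}X^{-1}-\frac1{x_*^2}\succeq W(Y),\qquad W=\frac2{x_*\psi}-\frac1{x_*^2}.
$$

Congruence by $\operatorname{diag}(X^{-1},I,I)$ turns $H$ into

$$
\begin{bmatrix}-tX^{-2}&0&I\\0&\alpha Y-t&-Y\\I&-Y&-t\end{bmatrix}
\preceq
\begin{bmatrix}-tW(Y)&0&I\\0&\alpha Y-t&-Y\\I&-Y&-t\end{bmatrix}.
$$

Diagonalizing $Y$ splits the right side into $\nu$ blocks of order three, with determinants

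$$
tW(y)(y^2+\alpha ty-t^2)-(\alpha y-t)=\frac{P_t(y,u(y))}{x_*^2\psi(y)}\ge0 .
$$

Each block has the diagonal entry $-t$, hence a negative eigenvalue. Two positive eigenvalues would make its determinant negative, so it has at most one. ∎

**Proposition 1.** *Let $\alpha>0$. Let $X,Y$ be positive definite of order $\nu$, with $(z^*Xz,z^*Yz)\in R$ for every unit vector $z$. Then the eigenvalues of $F(X,Y)$ satisfy*

$$
\lambda_\nu\le b_1,\qquad0\le\lambda_{\nu+1}\le\lambda_{2\nu}\le b_2,\qquad a_3\le\lambda_{2\nu+1}.
$$

*Proof.* For a unit vector $z$, the quadratic form of $F(X,Y)$ at $v_i\otimes z$ equals $\omega_i(z^*Xz,z^*Yz)$. The minimax principle and (3.7) give $\lambda_\nu\le b_1$ and $\lambda_{2\nu+1}\ge a_3$. The form is nonnegative on the $2\nu$-dimensional space of vectors whose third block vanishes, so $\lambda_{\nu+1}\ge0$.

It remains to show that $\operatorname{pos}(F(X,Y)-t)\le\nu$ for $t=b_2$.

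*Case $\sigma\le0$.* Put $s=y-y_*$ and $d=\alpha y_*-t$. Near $y_*$ we have $U_t=(\alpha y-t)(\phi_t-x_*^2)$. Hence $U_t(y_*)=0$ and $U_t'(y_*)=2x_*\sigma d$. It follows that

$$
U_t(y)=2x_*\sigma d\,s+ts^2,\qquad V_t(y)=2x_*^2d+s\big(t(y+y_*)+\alpha t^2+\alpha x_*^2\big). \tag{3.9}
$$

Therefore, for all $y>0$,

$$
P_{b_2}(y,\sigma s)=s^2\Big[tx_*-\sigma\big(t(y+y_*)+\alpha t^2+\alpha x_*^2\big)\Big]\ge b_2x_*s^2. \tag{3.10}
$$

By (3.8), $X\preceq x_*+\sigma(Y-y_*)$, and Lemma 4(c) applies.

*Case $\sigma>0$.* Inequality (3.8) at $(8,\frac13)$ gives $0\le8-x_*\le\sigma(\frac13-y_*)$. Thus $y_*\le\frac13$. Then (3.3) gives $x_*\ge\frac83$, and (3.6) gives $\sigma<\frac1{16}$. But (3.3) also gives $8-x_*\ge12(\frac13-y_*)$. Consequently $(x_*,y_*)=(8,\frac13)$.

A convex combination of $X\preceq8$ and $X\preceq8+12(Y-\frac13)$ yields $X\preceq8+2\sigma(Y-\frac13)$. Hence

$$
X^2\preceq8X\preceq64+16\sigma\big(Y-\tfrac13\big)=\phi_t(y_*)+\phi_t'(y_*)(Y-y_*).
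$$

The convex function $\phi_t$ lies above its tangent, so Lemma 4(b) applies. ∎

We can now answer *Q1*.

**Theorem 1.** *For all $\alpha>0$, $n\ge1$, $i\in\{1,2,3\}$ and $j\in J_i$, we have $\tau_j\in I_i$ and*

$$
a_i\le\lambda_j(\mathcal A_N)\le b_i-\tfrac15|b_i|h^2+h^4 .
$$

*In particular, if $5h^2\le\min\{|b_1|,b_2\}$, then $\lambda_j(\mathcal A_N)\in I_i$ for all $i$ and all $j\in J_i$. If $\alpha\le1$ and $h^2\le\alpha/10$, the three intervals are disjoint and each contains exactly $n^2$ eigenvalues.*

*Proof.* Let $p$ be a nonnegative trigonometric polynomial of degree one in one variable, with Fourier coefficients $\hat p_k$. Then $2|\hat p_1|\le\hat p_0$. The least eigenvalue of its tridiagonal Toeplitz matrix of order $n$ is therefore

$$
\hat p_0-2|\hat p_1|\cos\pi h\ge(1-\cos\pi h)\hat p_0\ge4h^2\hat p_0 .
$$

A two-level Toeplitz form is the mean of $p(\theta)\,|\sum_{\mathbf j}z_{\mathbf j}e^{\iota\langle\mathbf j,\theta\rangle}|^2$, so this bound can be applied in $\theta_1$ for each fixed $\theta_2$. The mean of $\ell$ in $\theta_1$ is $2$, and that of $|\zeta-\beta|^2$ is at least $\frac14$. Thus

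$$
\mathsf T(\ell)\succeq8h^2,\qquad\mathsf T(|\zeta-\beta|^2)\succeq h^2. \tag{3.11}
$$

An affine function satisfies $p(\xi x,\xi y)=\xi p(x,y)+(1-\xi)p(0,0)$. Let $|\xi-1|\le h^2/4$ and let $z$ be a unit vector. By (3.11), at the point $\xi(z^*Kz,z^*Mz)$ the affine functions in (3.2) are bounded below by $8\xi h^2-3h^2$ and $\xi h^2-\frac34h^2$, respectively. Both numbers are positive. So Proposition 1 applies to $F(\xi K,\xi M)=\xi\mathcal T_N$.

The choice $\xi=1$ gives $\tau_j\ge a_i$ for $j\in J_i$ and $i=2,3$. For $i=1$ this follows from $\mathbf f\succeq a_1$. The choices $\xi=1\mp h^2/4$ give

$$
\tau_{n^2}\le\frac{b_1}{1-h^2/4}\le b_1-\tfrac15|b_1|h^2,\qquad
\tau_{2n^2}\le\frac{b_2}{1+h^2/4}\le b_2-\tfrac15b_2h^2 .
$$

The barycentric coordinate of $(\kappa,m)\in\Delta$ at $(4,0)$ is $\ell/8$, and $\mu_3(4,0)=4\le b_3/2$. Convexity of $\mu_3$ gives $\mathbf f\preceq b_3(1-\ell/16)$. By (3.11), $\tau_N\le b_3(1-h^2/2)$.

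The stated bounds now follow from (2.1). The last assertion follows from Lemma 3(a). ∎

**Remark 1.** Exact inclusion requires some relation between $h$ and $\alpha$. For fixed $n$ and $\alpha\to0$, the matrix $\mathcal A_N$ tends to a nonsingular matrix, while $I_2\subset[0,\alpha]$ shrinks to zero.

### 3.4. Counting the eigenvalues

Interlacing alone counts eigenvalues with an error $O(n)$, which is too coarse near an endpoint. To improve it, we change the symbol on a small set so that a given level falls into a gap, and then use Lemma 1. Say that a Hermitian $3\times3$ function $\mathbf b$ has *type $k$* if

$$
\operatorname{pos}\mathbf b(\theta)=k\ \text{ for every }\theta,\qquad\operatorname{pos}\mathsf T(\mathbf b)=kn^2 .
$$

Such a function has $D(\mathbf b)=k(2n+1)$.

**Proposition 2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\alpha\le1$, and let $t\in I_i$ be at distance $w_i\delta$ from an endpoint $t_0$ of $I_i$, where $0<\delta\le\delta_0$. Put $k=4-i$ if $t_0=a_i$, and $k=3-i$ if $t_0=b_i$. Put $r=\delta^{1/4}$ if $t_0=a_2$, and $r=\delta^{1/2}$ otherwise. Then some function $\mathbf b$ of type $k$ agrees with $\mathbf f-t$ outside two squares of side $Cr$.*

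*Proof.* We decrease $\delta_0$ finitely many times, independently of $\alpha$ and $n$. We use $\kappa(\theta)\ge c|\theta|^2$ on $[-\pi,\pi]^2$ and $8-\kappa(\theta)=\kappa(\theta-(\pi,\pi))$.

*The endpoints $a_1$ and $b_3$.* Replace $\mathbf f-t$ by $I$ on $\{g_1\le t\}$ in the first case, and by $-I$ on $\{g_3\ge t\}$ in the second. The resulting function is definite everywhere. By Lemma 3(d), the modified set lies in $\{8-\kappa\le2\delta\}$, hence in a square of side $C\sqrt\delta$.

*The endpoint $a_3$.* Put $S=\{\omega_3(\kappa,m)\le t\}$ and $\mathbf b=\mathbf f-t+2\delta\mathbf 1_S$. By (3.7), $v_3^T\mathbf bv_3>0$ everywhere. Hence $\operatorname{pos}\mathbf b\ge1$ and $\operatorname{pos}\mathsf T(\mathbf b)\ge n^2$. For $\delta\le\frac1{25}$ we have $\mathbf b\preceq\mathbf f-b_2$, so the definition of $b_2$ and Theorem 1 give the reverse inequalities.

By Lemma 3(e), $S\subset\{|\zeta-\beta_3|^2\le6\delta\}$. The two maps (3.1) are uniformly Lipschitz near $[\frac12,\beta_0]$. So $S$ lies in two squares of side $C\sqrt\delta$.

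*The endpoint $b_1$.* Put $S=\{\omega_1(\kappa,m)\ge t\}$ and $\mathbf b=\mathbf f-t-2\delta\mathbf 1_S$. Then $v_1^T\mathbf bv_1<0$ everywhere, which gives $\operatorname{pos}\mathbf b\le2$ and $\operatorname{pos}\mathsf T(\mathbf b)\le2n^2$. For $\delta\le\frac14$ we have $\mathbf b\succeq\mathbf f+\frac14$, which gives equality, because $g_2\ge0$ and $\tau_{n^2+1}\ge0$. The set $S$ is covered as in the previous case.

*The endpoint $a_2$.* Here $t=\alpha\delta$. Put $\tilde\kappa=\max\{\kappa,\sqrt{3\delta}\}$ and $\mathbf b=F(\tilde\kappa,m)-t$. For $\delta\le\frac18$ and $y\in[\frac14,1]$ we have $\alpha y>t$ and

$$
\phi_t(y)\le\delta^2+\frac{\delta y^2}{y-\delta}<3\delta .
$$

Since $\mathsf T(\tilde\kappa)\succeq\sqrt{3\delta}$, Lemma 4(a) applies to $(\mathsf T(\tilde\kappa),M)$. It also applies to each scalar pair $(\tilde\kappa(\theta),m(\theta))$. So $\mathbf b$ has type $2$. The set $\{\kappa<\sqrt{3\delta}\}$ lies in a square of side $C\delta^{1/4}$.

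*The endpoint $b_2$.* Here $t=b_2-\alpha\delta$. The supporting line (3.8) contains the whole chord, so merely lowering it would change the symbol on a strip around the torus. We bend it as well. For $\varepsilon,\eta\in(0,1]$ and $s=y-y_*$, put

$$
u(y)=-12s+\varepsilon s^2-\eta,\qquad\psi(y)=x_*+u(y)=12(1-y)+\varepsilon s^2-\eta .
$$

By Lemma 3, $b_2x_*\ge\alpha/2$. Since $x_*^2=\phi_{b_2}(y_*)$, we also have $V_{b_2}(y_*)\ge2b_2y_*^2\ge\alpha/2$. Hence (3.9) gives, on $[\frac14,1]$,

$$
|V_{b_2}|\le C\alpha,\qquad V_{b_2}\ge\tfrac\alpha2-C\alpha|s|\ge\tfrac\alpha4-C\alpha s^2 .
$$

Furthermore $|P_t-P_{b_2}|\le C\alpha\delta$, because $P$ is a polynomial in the bounded variables $t,\alpha,x_*,y,u$. Now

$$
P_{b_2}(y,u(y))=P_{b_2}(y,-12s)+(\eta-\varepsilon s^2)V_{b_2}(y).
$$

Using (3.10) with $\sigma=-12$, we obtain, for an absolute constant $C_0\ge1$,

$$
\alpha^{-1}P_t(y,u(y))\ge\big(\tfrac12-C_0\varepsilon-C_0\eta\big)s^2+\tfrac\eta4-C_0\delta .
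$$

Choose $\varepsilon=1/(4C_0)$, $\eta=4C_0\delta$ and $\delta_0\le1/(16C_0^2)$. Then $P_t(y,u(y))\ge0$ on $[\frac14,1]$.

Define

$$
\tilde\kappa=\min\{\kappa,\psi(m)-\ell/2\},\qquad\mathbf b=F(\tilde\kappa,m)-t .
$$

Since $12(1-m)=\kappa+\ell$, we have $0\le\kappa-\tilde\kappa\le\eta$, and $\tilde\kappa=\kappa$ outside

$$
S=\{\ell/2+\varepsilon(m-y_*)^2<\eta\}.
$$

On $S$ we have $\theta_1+\theta_2=O(\sqrt\delta)$ modulo $2\pi$, and consequently $\cos\theta_1=3y_*-2+O(\sqrt\delta)$. The number $3y_*-2$ belongs to $[\frac1{10},\frac{10}{13}]$. Thus $S$ lies in two squares of side $C\sqrt\delta$. On $S$ we also have $\kappa=x_*+O(\sqrt\delta)$, with $x_*\ge\frac{12}{13}$. For small $\delta_0$ it follows that $\tilde\kappa\ge\kappa/2$ everywhere, so $\mathsf T(\tilde\kappa)\succ0$.

To pass the quadratic term of $\psi$ through $\mathsf T$, we prove that

$$
\mathsf T(m^2)-M^2\preceq\mathsf T(\ell). \tag{3.12}
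$$

The left side equals $B^*B$, where $B$ is the block of $\mathsf C(m)$ mapping the retained sites to the deleted ones. We have $\|B\|\le1$, and $Bz$ depends only on the entries of $z$ at sites with a coordinate equal to $1$ or $n$. Each such site $\mathbf j$ has at least one of its neighbors $\mathbf j\pm(1,1)$ outside $\{1,\dots,n\}^2$. Extending $z$ by zero to $\mathbb Z^2$, we get

$$
\|Bz\|^2\le\sum_{\mathbf j\in\mathbb Z^2}|z_{\mathbf j+(1,1)}-z_{\mathbf j}|^2=z^*\mathsf T(\ell)z ,
$$

which is (3.12). Since $\varepsilon\le\frac14$, it follows that

$$
\mathsf T(\tilde\kappa)\preceq\psi(M)+\varepsilon\big(\mathsf T(m^2)-M^2\big)-\tfrac12\mathsf T(\ell)\preceq\psi(M).
$$

Lemma 4(c) gives $\operatorname{pos}\mathsf T(\mathbf b)\le n^2$. With $\nu=1$ it gives $\operatorname{pos}\mathbf b(\theta)\le1$ for $\theta\ne0$. At $\theta=0$ this holds because $\mathbf b(0)=\mathbf f(0)-t$ and $g_2(0)=0$.

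Finally, $\mathbf b\succeq\mathbf f-t-\eta$, and $t+\eta<a_3$ once $\eta\le\frac1{25}$. The definition of $a_3$ and Theorem 1 give the reverse inequalities. So $\mathbf b$ has type $1$. ∎

**Lemma 5.** *Let $\alpha>0$, and let $E$ be $\{g_i\le t\}$ or its complement. Suppose that $E$ lies in two squares of side $r$, as is always true for $r=2\pi$. Then, for $q\in\{n,n+1\}$,*

$$
\big|\#(E\cap\mathcal G_q)-n^2|E|\big|\le C(1+nr).
$$

*Proof.* On a horizontal or vertical circle of $\mathbb T^2$, the function $\det(t-\mathbf f)$ is a trigonometric polynomial of degree at most three. If it vanishes identically, simplicity of the eigenvalues and connectedness show that one eigenvalue function equals $t$ on the whole circle. The section of $E$ is then empty or full. Otherwise the polynomial has at most six zeros. In both cases the section is a union of at most six arcs or points.

On each horizontal grid line, replace the number of grid points of $E$ by $q$ times the normalized length of the section. The total error is at most $C(1+qr)$, since only $C(1+qr)$ lines meet $E$. Interchange the sum and the integral, and make the same replacement in the vertical variable. This costs at most $Cqr$ and produces $q^2|E|$. Finally, $(q^2-n^2)|E|\le Cnr$. ∎

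The answer to *Q2* is the following.

**Proposition 3.** *Let $(\xi_j)$ be either $(\tau_j)$ or $(\gamma_j)$. For all $\alpha>0$, $n\ge1$ and $t\in\mathbb R$,*

$$
\Big|\#\{j:\xi_j\le t\}-n^2\sum_{i=1}^3\rho_i(t)\Big|\le Cn. \tag{3.13}
$$

*If $\alpha\le1$, then for $i=1,2,3$ we also have*

$$
\big|\#\{j\in J_i:\xi_j\le t\}-n^2\rho_i(t)\big|\le C\Big(1+n\sqrt{\min\{\rho_i(t),1-\rho_i(t)\}}\Big). \tag{3.14}
$$

*Proof.* Estimate (3.13) follows from Lemma 5 with $r=2\pi$, together with $0\le D(\mathbf f-t)\le3(2n+1)$.

Let $\alpha\le1$. The intervals are disjoint, and $\xi_j\in I_i$ for $j\in J_i$. So (3.14) is trivial for $t<a_i$ and for $t\ge b_i$. By right continuity it suffices to consider $a_i<t<b_i$.

Let $t_0$ be an endpoint of $I_i$ nearest to $t$, at distance $w_i\delta$. Lemmas 2 and 3(c) give

$$
\min\{\rho_i(t),1-\rho_i(t)\}\ge c\delta .
$$

If $\delta>\delta_0$, then (3.14) follows from (3.13).

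If $\delta\le\delta_0$, take $k,r,\mathbf b$ from Proposition 2. Then

$$
r^2\le C\min\{\rho_i(t),1-\rho_i(t)\}. \tag{3.15}
$$

Only the case $t_0=a_2$ needs an additional argument. There $g_2\le C\alpha|\theta|^4$ gives $\rho_2(t)\ge c\sqrt\delta$. Also $b_2-t\ge0.35\alpha$, so Lemma 2 gives $1-\rho_2(t)\ge c$.

If $t_0=a_i$, put $E=\{g_i\le t\}$ and $Q=\#\{j\in J_i:\tau_j\le t\}$. If $t_0=b_i$, put $E=\{g_i>t\}$ and $Q=\#\{j\in J_i:\tau_j>t\}$. On $E$ we have $\operatorname{pos}(\mathbf f-t)\ne k$, so $E$ lies in the two squares of Proposition 2. Counting positive eigenvalues gives

$$
\operatorname{pos}\mathsf C(\mathbf f-t)=k(n+1)^2\mp\#(E\cap\mathcal G_{n+1}),\qquad\operatorname{pos}(\mathcal T_N-t)=kn^2\mp Q,
$$

with the upper sign for $t_0=a_i$. Since $D(\mathbf b)=k(2n+1)$, Lemma 1 yields

$$
|Q-\#(E\cap\mathcal G_{n+1})|=|D(\mathbf f-t)-D(\mathbf b)|\le C(1+nr).
$$

Lemma 5 with $q=n+1$, combined with (3.15), proves (3.14) for $(\tau_j)$. The same lemma with $q=n$ proves it for $(\gamma_j)$. ∎

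### 3.5. Approximation of every eigenvalue

For $j\in J_i$, let

$$
k_j=\min\{j-(i-1)n^2,\ in^2+1-j\}
$$

be the position of $j$ counted from the nearer end of $J_i$. Our main result answers *Q3*.

**Theorem 2.** *(a) For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all $n\ge1$,*

$$
\max_{1\le j\le N}|\lambda_j(\mathcal A_N)-\gamma_j|\le C_\alpha h .
$$

*(b) There is an absolute constant $C$ such that, for all $0<\alpha\le1$ and $n\ge1$,*

$$
|\lambda_j(\mathcal A_N)-\gamma_j|\le
\begin{cases}
C\,h^2\sqrt{k_j},&j\in J_1\cup J_3,\\[2pt]
C\,\alpha\,h^2\sqrt{k_j}+h^4,&j\in J_2.
\end{cases}
$$

*Proof.* Let $j\in J_i$. Theorem 1 gives $\tau_j\in I_i$. Also $\gamma_j\in I_i$, even if the intervals overlap, because at least $in^2$ samples are at most $b_i$ and at least $(4-i)n^2$ samples are at least $a_i$. Let $\xi_j$ be either $\tau_j$ or $\gamma_j$.

(a) Apply (3.13) at $t=\xi_j$ and as $t\uparrow\xi_j$. By continuity,

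$$
\big|j-n^2(\rho_1+\rho_2+\rho_3)(\xi_j)\big|\le Cn .
$$

All three functions are nondecreasing, so $|\rho_i(\tau_j)-\rho_i(\gamma_j)|\le Ch$. Lemma 2 gives $|\tau_j-\gamma_j|\le C_\alpha h$, and (2.1) concludes.

(b) Put $e_j=|j-(i-1)n^2-n^2\rho_i(\xi_j)|$. Then

$$
n^2\min\{\rho_i(\xi_j),1-\rho_i(\xi_j)\}\le k_j+e_j .
$$

Applying (3.14) at $t=\xi_j$ and as $t\uparrow\xi_j$ gives $e_j\le C(1+\sqrt{k_j+e_j})$, and hence $e_j\le C\sqrt{k_j}$. Therefore

$$
|\rho_i(\tau_j)-\rho_i(\gamma_j)|\le Ch^2\sqrt{k_j}.
$$

Lemmas 2 and 3(c) give $|\tau_j-\gamma_j|\le Cw_ih^2\sqrt{k_j}$. Now use (2.1). ∎

**Remark 2.** By convergence of Riemann sums, part (a) implies that, for every continuous function $\Phi$,

$$
\lim_{n\to\infty}\frac1N\sum_{j=1}^N\Phi(\lambda_j(\mathcal A_N))=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\frac13\sum_{i=1}^3\Phi(g_i(\theta))\,d\theta. \tag{3.16}
$$

This is the distribution result obtained in [4]. Part (a) also shows that every point of $I_1\cup I_2\cup I_3$ is a limit of eigenvalues. No smaller closed set can therefore contain the spectrum for all large $n$.

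### 3.6. Constraints with advection and reaction

Replace $-\nabla^2$ in (1.1) by $-\nabla^2+\mathbf c\cdot\nabla+c_0$, with fixed real constant coefficients. The scaled matrix $\mathcal S_N$ is obtained from $\mathcal A_N$ by replacing the two blocks $K$ with $Z$ and $Z^T$, where $Z$ is the finite element matrix of the new operator.

**Corollary 1.** *For fixed $\alpha>0$, $\mathbf c$ and $c_0$, we have $\max_j|\lambda_j(\mathcal S_N)-\gamma_j|=O(h)$.*

*Proof.* Each row and column of $Z-K$ has at most seven nonzero entries, each of size $O(h)$. So $\mathcal S_N-\mathcal A_N$ is symmetric with norm $O(h)$. Apply Weyl's inequality and Theorem 2(a). ∎

## 4. Sharpness and comparison with earlier numerical results

**Proposition 4.** *Let $0<\alpha\le1$. Then*

$$
\max_j|\lambda_j(\mathcal A_N)-\gamma_j|\ge h/8\quad(n\ge3),\qquad\gamma_N-\lambda_N(\mathcal A_N)\ge h^2\quad(n\text{ even}).
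$$

*Proof.* By Lemma 3(d), both $a_1$ and $b_3$ are attained at $(\pi,\pi)$. For even $n$ this point belongs to $\mathcal G_n$, so $\gamma_N=b_3\ge8$. Theorem 1 then gives the second inequality.

Let $\hat{\mathbf f}_{\mathbf k}$ be the Fourier coefficients of $\mathbf f$. For $n\ge3$, averaging over $\mathcal G_n$ integrates $\operatorname{tr}\mathbf f^2$ exactly. Hence

$$
\sum_j(\gamma_j^2-\tau_j^2)=\sum_{\mathbf k}\big[n^2-(n-|k_1|)(n-|k_2|)\big]\,\|\hat{\mathbf f}_{\mathbf k}\|_F^2\ge8n,
$$

since each of the four coefficients with $|k_1|+|k_2|=1$ has squared Frobenius norm at least $2$. All $|\gamma_j|$ and $|\tau_j|$ are at most $\|F(8,\frac13)\|<9$. Thus

$$
\max_j|\gamma_j-\tau_j|\ge\frac{8n}{18\cdot3n^2}>\frac h7 .
$$

Since $h^4\le h/64$ for $n\ge3$, (2.1) gives the first inequality. ∎

Suppose that, for some fixed $\alpha\le1$, a bound $O(h^ak_j^b)$ with $b\ge0$ holds for all $n$ and $j$. Proposition 4 forces $a\le2$ and $a-2b\le1$. These inequalities imply $h^2\sqrt k\le h^ak^b$ for $1\le k\le h^{-2}$. Every such bound is therefore a consequence of Theorem 2(b).

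**The domain of the symbol.** The proof of [4, Theorem 5] correctly establishes (3.16). It then restricts the domain to $[0,\pi]^2$, and the theorem is stated in this restricted form. The restriction is not valid, because $\cos(\theta_1+\theta_2)$ is not even in each variable separately. Indeed, the spectra are uniformly bounded, and

$$
\frac1{n^2}\operatorname{tr}\mathcal A_N\to\frac\alpha2,\qquad\text{whereas}\qquad
\frac1{\pi^2}\int_{[0,\pi]^2}\operatorname{tr}\mathbf f\,d\theta=\alpha\Big(\frac12-\frac2{3\pi^2}\Big).
$$

**The reported outliers.** For $\alpha=10^{-4}$, the restricted domain gives a middle interval ending at about $6.09\cdot10^{-5}$ [4, Section 3.2]. By Lemma 3(a), the true endpoint exceeds $7\cdot10^{-5}$. By (3.16), a positive fraction of the eigenvalues lies between these two values in the limit. This agrees with [4, Table 1], which lists $179$ outliers for $n=40$ and $706$ for $n=80$, about $11\%$ of $n^2$ in both cases. The inclusion in [4, Proposition 1] thus fails for the intervals used there. Theorem 1 proves it for the intervals defined on the full torus.

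## 5. Conclusions and future developments

For linear elements on the uniform triangulation of the square, the symbol describes every eigenvalue of the optimality system. For each $\alpha>0$ there are no outliers on sufficiently fine meshes, and the sampling error is $O(h)$. For $0<\alpha\le1$ the error bound decreases to $O(h^2)$ at all six endpoints, uniformly in $\alpha$.

We have not proved the refined estimate for $\alpha>1$, where the positive intervals can overlap and the maximum of $\mu_2$ can move to a corner of $R$. Higher-degree elements also remain to be treated, since their mass and stiffness symbols are themselves matrix-valued. The proof of Lemma 1 works for any block size, so the main task there is to find counterparts of Propositions 1 and 2.
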